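\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\SC}{\mathcal{S}}
\newcommand{\Sopt}{\mathcal{S}_{optimal}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\Ball}{\operatorname{Ball}}

\begin{document}

\title{Selling Links and the Price of Anarchy\\ of Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bilateral network formation with monetary transfers among $n$ players with arbitrary importance weights. A player may establish several links in one turn. It compensates every partner that loses, and collects a share $\theta$ of the net gain of every partner that benefits. For every $\theta>0$, the price of anarchy under the resulting notion of stability is $O(\gamma/\theta)$, where $\gamma$ is the ratio of the largest link cost to the average one. For fixed $\theta>0$, its worst-case value tends to exactly $2$ as the total weight grows relative to the largest link cost. For $\theta=0$ it is unbounded in the same limit. The $O(\gamma/\theta)$ guarantee does not require an equilibrium: from any connected network, once redundant links are dropped, one turn of any player attains it. With link-disjoint backup paths of relative weight $\delta$, the price of anarchy is $O(\gamma/(\theta\delta^{2}))$. With arbitrary symmetric traffic, no backup paths, and fixed $\theta>0$ and $\gamma$, its worst case is $\Theta(\log n)$. We also show that every Nash equilibrium of the classical network creation game with link price $\alpha$ has $O(n+n^{2}/\alpha)$ links.
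\end{abstract}

\section{Introduction}

The topology of the Internet is the result of private contracts between pairs of Autonomous Systems (ASs). A link shortens the routes of many ASs, yet only two of them pay for it. It is therefore far from clear that such contracts should produce a compact and inexpensive network.

\emph{Network formation games} make this question precise. In the game of Fabrikant et al.\ \cite{Fabrikant}, a player pays $\alpha$ for each link that it buys, plus its total distance to the other players. The price of anarchy of this game is $2^{O(\sqrt{\log n})}$ and was conjectured to be constant \cite{Demaine}. Alimi, Bil\`o, Gawendowicz and Lenzner \cite{Alimi} recently refuted the conjecture. When a link requires the consent of both parties, the price of anarchy reaches $\Theta(\sqrt n)$ \cite{Corbo,Demaine}.

The known remedies require coordination among more players, or cover only some networks. In the unilateral game, a constant bound holds if arbitrary coalitions may deviate \cite{Andelman}, or if a fraction of the players follow publicly advertised strategies \cite{Advertising}. A polylogarithmic bound holds if any coalition may fund any link \cite{Cooperative}. For the bilateral game, Friedrich et al.\ \cite{Friedrich} asked how much cooperation is needed. They obtained constant bounds for trees with coalitions of three, and for general networks with unrestricted coalitions outside a window of prices around $\alpha=n$. These results concern identical players. As for dynamics, best responses may cycle in both the unilateral and the bilateral game \cite{Kawald}.

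Our starting point is the model of Meirom, Mannor and Orda \cite{MMO}. It has major and minor players, monetary transfers, and reliability requirements. In its dynamics, an active player may carry out a plan of several moves while the others respond greedily. These authors give constant bounds on the price of anarchy with transfers when there are many major players (see also \cite{MMOrel}), and they describe growth processes that quickly reach near-optimal states. Their analysis assumes two types of players, and a link cost low enough for the major players to form a clique. The clique supplies the network with a core in advance. This leaves the general question open: \emph{can bilateral payments alone make a heterogeneous network efficient?}

We show that they can, provided that the active player is able to \emph{sell} links. If the network has no core, then any player can profit by becoming one. It connects to a set of mutually distant partners. The first links may lose money, but they make the later ones valuable, and the later partners are too far apart to free ride on one another. Profits from intermediation are known to produce stars in the different model of Goyal and Vega-Redondo \cite{Goyal}, where intermediaries take part of the surplus of the pairs they connect. Here, money changes hands only between the two ends of a link.

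Let $\theta$ be the share of a partner's net gain that the seller collects, $W$ the total weight of the players, $c$ the largest link cost, and $\gamma$ the ratio of $c$ to the average link cost. Our main contributions are as follows:
\begin{itemize}
\item For arbitrary weights and every $\theta>0$, the price of stability is $1$ and the price of anarchy is $O(\gamma/\theta)$. If $c\le\theta W$, the latter is at most $2+O(\sqrt{c/(\theta W)})$, and the constant $2$ is tight (Proposition \ref{prop:pos} and Theorem \ref{thm:poa}). For $\theta=0$, or if only one-link deals are allowed, it is unbounded even as $c/W\to0$ (Proposition \ref{prop:zero}).
\item If every link is worth its cost to its two ends, then the total link cost is $O(n(c+W))$, whatever the diameter (Theorem \ref{thm:links}). This applies to the standard equilibria of \cite{Fabrikant,Corbo} as well.
\item For $\theta>0$, the price of anarchy is $O(\gamma/(\theta\delta^2))$ when link-disjoint backup paths of relative weight $\delta$ are required (Theorem \ref{thm:reliable}). Without backup paths but with an arbitrary symmetric traffic matrix, it is $O((\gamma/\theta)\log n)$, and the logarithm is necessary (Theorem \ref{thm:traffic}).
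\item In the basic model with $\theta>0$, suppose that redundant links are dropped before each turn. Then the network is within $O(\gamma/\theta)$ of the optimum at the end of \emph{every} turn, for any connected initial network and any playing order (Theorem \ref{thm:dynamic}).
\end{itemize}

In the next section we describe the model and our notion of stability, which refines pairwise stability with transfers. Section \ref{sec:static} contains the static analysis and Section \ref{sec:dynamic} the dynamic analysis. Section \ref{sec:conclusions} concludes.

\section{Model}

There is a set $V$ of $n\ge3$ players. A \emph{network} is a connected simple graph $G=(V,E)$. The hop distance is denoted by $d_G(i,j)$, or $d(i,j)$, and the distance from $i$ to the nearest member of a set $U$ by $d(i,U)$. The set $N[i]$ consists of $i$ and its neighbors. Logarithms are to base $2$.

\subsection{Basic model}

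Player $i$ has an importance weight $w_i>0$ and a link cost $c_i>0$. A link $e=ij$ costs $c_e=c_i+c_j$ in total.

\begin{defn}
The \emph{distance cost} and the \emph{cost} of player $i$ are
\[
D_i(G)\triangleq\sum_{x\in V}w_x\,d_G(i,x),\qquad C_i(G)\triangleq c_i\deg(i)+D_i(G).
\]
The \emph{social cost} is $\SC(G)=\sum_iC_i(G)$, and its minimum over all networks is $\Sopt$. In a disconnected graph, all distance costs are infinite.
\end{defn}

Set
\[
W=\sum_iw_i,\qquad c=\max_ic_i,\qquad\gamma=\frac{nc}{\sum_ic_i}.
\]
The basic model of \cite{MMO} has major players with parameters $(A,c_A)$ and minor players with parameters $(1,c_B)$, where $c_A\le c_B$. There, $\gamma\le2$ whenever the minor players are the majority. Every player has a link, and distinct players are at least one hop apart. Hence
\begin{equation}\label{eq:opt}
\Sopt\ge\sum_ic_i+(n-1)W\ge\frac{nc}{\gamma}+\frac{2nW}{3}.
\end{equation}

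\subsection{Utility transfer}

When transfers are feasible, two players can both profit from removing a link that is not worth its cost to them jointly.

\begin{defn}
The \emph{loss} of a link $e=ij$ is
\[
\loss(e)\triangleq D_i(G-e)-D_i(G)+D_j(G-e)-D_j(G).
\]
The link is \emph{redundant} if $\loss(e)<c_e$.
\end{defn}

Links are established in turns of the kind used in \cite{MMO}. The active player judges its plan as a whole, while each partner accepts an offer that does not raise its current cost. A parameter $\theta\in[0,1]$ represents the bargaining power of the active player.

\begin{defn}
A \emph{campaign} of player $h$ is a sequence $j_1,\dots,j_m$ of distinct players outside $N[h]$. Set $G_0=G$ and $G_k=G_{k-1}+hj_k$. The \emph{gains} of $h$ and of its $k$th partner are
\[
g_0=D_h(G)-D_h(G_m),\qquad g_k=D_{j_k}(G_{k-1})-D_{j_k}(G_k).
\]
Partner $j_k$ pays player $h$ the amount
\[
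p_k=\min\{g_k-c_{j_k},\ \theta(g_k-c_{j_k})\}.
\]
The campaign is \emph{profitable} if $g_0-mc_h+\sum_{k=1}^mp_k>0$. A player with no profitable campaign is \emph{content}. A network is \emph{stable} if it has no redundant link and every player is content.
\end{defn}

Thus, a partner that loses is compensated in full, and a partner that benefits hands over a share $\theta$ of its net gain. For $\theta=0$ these are the prices of Preference Order \#1 in \cite{MMO}. A profitable campaign leaves no player worse off, and transfers cancel in the social cost. The \emph{price of anarchy} ($PoA$) and the \emph{price of stability} are the largest and smallest values of $\SC(G)/\Sopt$ over stable networks. Allowing further deviations, such as plans that mix additions and removals, can only shrink the set of stable networks, so our upper bounds on the $PoA$ would still hold.

We shall use three simple facts. First, $p_k\ge\theta g_k-c$. Hence every campaign of a content player satisfies
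\begin{equation}\label{eq:content}
g_0+\theta\sum_{k=1}^mg_k\le2cm.
\end{equation}

Second, define the \emph{surplus} of adding a link $e$ as the total decrease in the distance costs of its two ends, minus $c_e$. As $p_k\le g_k-c_{j_k}$, the profit of a campaign is at most the sum of the surpluses of its moves.

Third, a missing link with a positive surplus is a profitable one-link campaign for the end with the larger net gain. Stability against one-link campaigns is therefore exactly pairwise stability with transfers \cite{Bloch,MMO}. In particular, call a pair $\{i,j\}$ \emph{rich} if $w_i+w_j>c_i+c_j$. Every rich pair is linked in every stable network.

\section{Static analysis}\label{sec:static}

We first show that a single content player forces the network to have a core (Section \ref{sub:core}), and then bound the expenditure on links (Section \ref{sub:links}). The two results yield the price of anarchy (Section \ref{sub:poa}). We then consider survivability (Section \ref{sub:reliable}) and general traffic (Section \ref{sub:traffic}). Unless stated otherwise, $\theta>0$.

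\subsection{The core}\label{sub:core}

Suppose that the weight is not concentrated in any small ball. Player $h$ chooses well separated representatives of all regions and approaches those of the heaviest regions first. On average, a partner then gets much closer to a constant fraction of the total weight.

\begin{thm}\label{thm:core}
Assume that every campaign of some player $h$ satisfies
\begin{equation}\label{eq:weak}
\theta(g_0+g_1+\dots+g_m)\le2cm,
\end{equation}
as is the case when $h$ is content. Then there is a player $o$ whose distance from every player is at most
\[
R\triangleq16+\frac{80c}{\theta W}.
\]
In particular, $\sum_iD_i\le32nW+160nc/\theta$.
\end{thm}

\begin{IEEEproof}
Set $\rho=\lfloor8c/(\theta W)\rfloor+1$, so that $\theta\rho W/4>2c$. Let $\Ball(u)=\{x:d(u,x)\le2\rho+1\}$.

\emph{Step 1: some ball has weight greater than $W/4$.} Assume otherwise. Let $U$ be a maximal set that contains $h$ and whose pairwise distances exceed $\rho$. Every player is within distance $\rho$ of $U$. Assign each player to a nearest member of $U$, and call the resulting classes \emph{cells}. Write $U=\{h,j_1,\dots,j_m\}$, where the cells of $j_1,\dots,j_m$ have non-increasing weights. We have $m\ge1$, since otherwise $\Ball(h)=V$.

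Consider the campaign $j_1,\dots,j_m$, and let $U_k=\{h,j_1,\dots,j_{k-1}\}$. By the ordering, the cells of $h,j_1,\dots,j_k$ have total weight at least $kW/m$. Let $x$ belong to one of these cells and not to $\Ball(j_k)$. Then $x$ is not in the cell of $j_k$, so
\[
d(x,U_k)\le\rho,\qquad d(j_k,x)\ge2\rho+2,\qquad d(j_k,U_k)\ge\rho+1.
\]
By Lemma \ref{lem:gain} in the appendix, the $k$th link brings $j_k$ at least $\rho$ hops closer to $x$. Hence $g_k\ge\rho W(k/m-1/4)$, and
\[
\theta\sum_{k=1}^mg_k\ge\theta\rho W\left(\frac{m+1}{2}-\frac m4\right)\ge\frac{\theta\rho W}{4}\,m>2cm.
\]
This contradicts (\ref{eq:weak}).

\emph{Step 2: every player is close to that ball.} The argument adapts one of \cite{Demaine}. Let $\Ball(o)$ have weight greater than $W/4$. We claim that
\begin{equation}\label{eq:uv}
d(u,o)\le d(v,o)+5\rho+3\qquad\text{whenever }h\in\{u,v\}.
\end{equation}
If this fails, then $u$ and $v$ are distinct and not adjacent. The link $uv$ brings $u$ closer to every $x\in\Ball(o)$ by at least
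\[
\bigl(d(u,o)-2\rho-1\bigr)-\bigl(1+d(v,o)+2\rho+1\bigr)>\rho.
\]
The gain of $u$ thus exceeds $\rho W/4$, which contradicts (\ref{eq:weak}) for this one-link campaign.

Applying (\ref{eq:uv}) to $(u,v)=(h,o)$ gives $d(h,o)\le5\rho+3$. Applying it to $(j,h)$ gives $d(j,o)\le10\rho+6\le R$ for every $j$. All distances are at most $2R$, so $\sum_iD_i\le2RnW$.
\end{IEEEproof}

If all the players are content and the total weight is large, then almost all the traffic travels at most two hops. Let $f(i)$ be the total weight of the players at distance at least $3$ from $i$.

\begin{lem}\label{lem:far}
Assume that every player is content and that $\varepsilon\triangleq c/(\theta W)\le1$. Then $\sum_if(i)\le6\sqrt\varepsilon\,nW$.
\end{lem}

\begin{IEEEproof}
Fix $h$, and let it approach all the players outside $N[h]$ in a uniformly random order. Consider $i\notin N[h]$ and $x$ with $d_G(i,x)\ge3$.

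If $x=h$, the link $hi$ brings $i$ closer to $x$. If $x\ne h$, then just before this link is added the distance from $i$ to $x$ is still at least $3$, because $i$ is not yet adjacent to $h$. With probability at least $1/2$, player $x$ is adjacent to $h$ by that time, and then the link reduces the distance to $2$. The expected gain of $i$ is therefore at least $f(i)/2$. By (\ref{eq:content}),
\begin{equation}\label{eq:farh}
\sum_{i\notin N[h]}f(i)\le\frac{4cn}{\theta}=4\varepsilon nW\qquad\text{for every }h.
\end{equation}

If $|N[h]|\le2\sqrt\varepsilon\,n$ for some $h$, then (\ref{eq:farh}) and $f(i)\le W$ give the result. Otherwise, let $f(i)>0$ and take $x$ with $d(i,x)\ge3$. Then $i\notin N[h]$ for every $h\in N[x]$, and there are more than $2\sqrt\varepsilon\,n$ such players. Summing (\ref{eq:farh}) over $h$ gives $2\sqrt\varepsilon\,n\sum_if(i)\le4\varepsilon n^2W$, which again gives the result.
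\end{IEEEproof}

\subsection{The cost of links}\label{sub:links}

The usual bound on the cost of links charges them to distances \cite{Albers,Demaine}, and so loses a factor that depends on the diameter. We need a bound that holds even in networks with no core. The idea is that, outside a sparse backbone, very few links have a long detour.

For a link $e=ij$ and a destination $x$, let
\[
\Delta_x(e)=d_{G-e}(i,x)-d(i,x)+d_{G-e}(j,x)-d(j,x),
\]
so that $\loss(e)=\sum_xw_x\Delta_x(e)$. If removing $e$ increases $d(i,x)$, then every shortest path from $i$ to $x$ starts with $e$, and $d(j,x)=d(i,x)-1$. Hence at most one end of $e$ is affected. We call it the \emph{tail} of $e$ with respect to $x$. For a fixed $x$, each player is the tail of at most one link.

Let $i$ be the tail of $e$. A shortest path to $x$ from a player $u\neq i$ with $d(u,x)\le d(i,x)$ does not visit $i$. Therefore
\begin{equation}\label{eq:detour}
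\Delta_x(e)\le d_{G-e}(i,u)\qquad\text{if }u\ne i\text{ and }d(u,x)\le d(i,x).
\end{equation}

\begin{lem}\label{lem:backbone}
For every network and every real $s\ge1$, there is a set $B$ of at most $11sn$ links such that, for every player $x$,
\[
\sum_{e\notin B:\ \Delta_x(e)\ge3}\Delta_x(e)\le\frac{68n}{s}.
\]
\end{lem}

\begin{IEEEproof}
We construct spanning forests $F_0\subseteq F_1\subseteq\cdots$ by the standard method of star contraction. The components of $F_k$ are the \emph{clusters} of level $k$. Let $H_k$ be the simple graph on these clusters in which two clusters are adjacent if a link of $G$ joins them.

The forest $F_0$ has no links. If $H_k$ has at least two nodes, take an inclusion-minimal set of its edges that covers all its nodes. This set is a disjoint union of stars, each with at least two nodes. Obtain $F_{k+1}$ from $F_k$ by adding one link of $G$ for each of these edges. By induction, level $k$ has at most $n/2^k$ clusters, each of diameter at most $3^k-1$ in $F_k$. The process ends with a spanning tree $F$. From then on set $F_k=F$; the diameter bound remains valid.

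Set $b_k=\lceil s\,3^{k/2}\rceil$. Put the links of $F$ into $B$. For every $k$, and every edge of $H_k$ incident to a cluster of degree at most $b_k$, put one corresponding link of $G$ into $B$. As $\sum_{k\ge0}(\sqrt3/2)^k<7.5$,
\[
|B|\le n+\sum_{k\ge0}\frac{b_kn}{2^k}\le n+7.5sn+2n\le11sn.
\]

Fix $x$. Since $B$ contains a spanning tree, $\Delta_x(e)$ is finite for $e\notin B$. Call $e\notin B$ \emph{$k$-long} if $\Delta_x(e)\ge3^{k+1}$.

Let $e=ij$ be $k$-long, with tail $i$. By (\ref{eq:detour}), $d_{G-e}(i,j)\ge3^{k+1}$. Since $e\notin F_k$, its ends lie in different clusters of level $k$, say $i\in Y(e)$ and $j\in Y'(e)$. Moreover, $e$ is the only link between these clusters, as a second one would give $d_{G-e}(i,j)\le2(3^k-1)+1$. Since $e\notin B$, the degree of $Y(e)$ in $H_k$ exceeds $b_k$. Let $\Gamma(e)$ be the set of neighbors of $Y(e)$ other than $Y'(e)$. Then $|\Gamma(e)|\ge b_k$.

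We claim that these sets are disjoint. Assume that a cluster $X$ belongs to $\Gamma(e)\cap\Gamma(e')$, where $e\ne e'$ are $k$-long. Their tails $i$ and $i'$ are distinct, and we may assume that $d(i',x)\le d(i,x)$. There is a walk from $i$ to $i'$ through $Y(e)$, $X$ and $Y(e')$ that consists of links of $F_k$ and two links with an end in $X$. It avoids $e$, which is not in $F_k$ and has no end in $X$. Its length is at most $3(3^k-1)+2<3^{k+1}$. This contradicts (\ref{eq:detour}).

Hence there are at most $n/(2^kb_k)$ links that are $k$-long. Grouping the links by the ranges $3^{k+1}\le\Delta_x(e)<3^{k+2}$ bounds the required sum by
\[
\sum_{k\ge0}\frac{3^{k+2}n}{2^kb_k}\le\frac{9n}{s}\sum_{k\ge0}\left(\frac{\sqrt3}{2}\right)^k\le\frac{68n}{s}.
\]
\end{IEEEproof}

\begin{thm}\label{thm:links}
In every network and for every $s\ge1$, the total cost of the links that are not redundant is at most
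\[
2nW+22snc+68nW/s.
\]
In particular, it is at most $70nW+22nc$, and it is at most $2nW+90n\sqrt{cW}$ if $c\le W$.
\end{thm}

\begin{IEEEproof}
The links of the set $B$ of Lemma \ref{lem:backbone} cost at most $22snc$. Any other link that is not redundant satisfies $c_e\le\sum_xw_x\Delta_x(e)$. For each $x$, at most $n$ links have $\Delta_x(e)>0$, so the terms with $\Delta_x(e)\le2$ sum to at most $2nW$. The remaining terms sum to at most $68nW/s$. For the last statement, take $s=1$ and $s=\sqrt{W/c}$.
\end{IEEEproof}

This theorem does not involve campaigns. Pairwise stable networks, with or without transfers, have no redundant links. The same holds for the Nash equilibria of the game of \cite{Fabrikant}, if we set $w_i=1$ and $c_i=\alpha/2$. Every such Nash equilibrium therefore has at most $11n+70n^2/\alpha$ links, and at most $(2+o(1))n^2/\alpha$ links when $\alpha=o(n)$. The unbounded inefficiency of that game can come only from distances.

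\subsection{Price of Anarchy \& Price of Stability}\label{sub:poa}

We first find an optimal network and show that it is stable. In particular, stable networks always exist.

\begin{prop}\label{prop:pos}
Let $o$ maximize $w_i-c_i$. The network $G^*$ that consists of a star centered at $o$ and of all the rich pairs is optimal, and it is stable for every $\theta\in[0,1]$. Hence the price of stability is $1$.
\end{prop}

\begin{IEEEproof}
Set $a_i=w_i-c_i$. A linked pair contributes $w_i+w_j+c_i+c_j$ to the social cost, and any other pair contributes at least $2(w_i+w_j)$. Thus
\[
\SC(G)\ge2(n-1)W-\sum_{ij\in E}(a_i+a_j),
\]
with equality if the diameter is at most $2$. Root a spanning tree of $G$ at $o$. The link from $j$ to its parent contributes at most $a_j+a_o$ to the last sum. Hence
\[
\sum_{ij\in E}(a_i+a_j)\le\sum_{\{i,j\}\text{ rich}}(a_i+a_j)+\sum_{j\ne o}\min\{0,a_j+a_o\}.
\]
Both inequalities are tight for $G^*$, so it is optimal.

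A rich link $e=ij$ has $\loss(e)\ge w_i+w_j>c_e$. If $\{o,j\}$ is not rich, then $j$ belongs to no rich pair, and $oj$ is a bridge. Hence no link is redundant. During a campaign the diameter remains at most $2$, so a new link $ij$ has surplus $a_i+a_j\le0$. Hence no campaign is profitable.
\end{IEEEproof}

We now state the main result. The constant $2$ has a simple explanation. In the limit $c/W\to0$, a typical unit of traffic travels two hops, as it does in a star. A player would pay at most the value of a two-hop detour to keep the first link of that route.

\begin{thm}\label{thm:poa}
For every $\theta\in(0,1]$:

a) $PoA\le182\gamma/\theta$, for arbitrary weights and link costs.

b) If $\varepsilon=c/(\theta W)\le1$, then $PoA\le2+2000\sqrt\varepsilon$, regardless of $\gamma$.

c) There is a sequence of games with identical players in which $c/W\to0$ and $PoA\ge2-o(1)$.
\end{thm}

\begin{IEEEproof}
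a) By Theorems \ref{thm:core} and \ref{thm:links}, a stable network has $\SC\le102nW+182nc/\theta$. Compare this with (\ref{eq:opt}).

b) Let
\[
M_1=\sum_{\{i,j\}\text{ rich}}(w_i+w_j+c_i+c_j),\qquad M_2=\sum_{\{i,j\}\text{ not rich}}(w_i+w_j).
\]
Minimizing the contribution of each pair separately gives $\Sopt\ge M_1+2M_2$.

Let $G$ be stable. Its rich pairs are linked, and contribute exactly $M_1$. Its diameter is at most $2R\le192$. By Lemma \ref{lem:far}, the distances between the other pairs cost at most $2M_2+1152\sqrt\varepsilon\,nW$.

It remains to bound the cost of the links that are not rich. Apply Lemma \ref{lem:backbone} with $s=1/\sqrt\varepsilon$. The links of $B$ cost at most $22snc\le22\sqrt\varepsilon\,nW$. For the others, use $c_e\le\sum_xw_x\Delta_x(e)$. The terms with $\Delta_x(e)\ge3$ sum to at most $68\sqrt\varepsilon\,nW$.

Charge a term with $\Delta_x(e)\in\{1,2\}$ to the ordered pair $(i,x)$, where $i$ is the tail of $e$. The pair $\{i,x\}$ is not rich. Otherwise it would be linked, and $e$ would be the rich link $ix$. Each ordered pair $(i,x)$ is charged at most once, and by at most $2w_x$. These terms therefore sum to at most $2M_2$. Altogether,
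\[
\SC(G)\le M_1+4M_2+1242\sqrt\varepsilon\,nW\le(2+2000\sqrt\varepsilon)\,\Sopt,
\]
where we used (\ref{eq:opt}).

c) Finite planes were used to construct equilibria in \cite{Albers}. We take a projective plane of prime order $q$, which has $v=q^2+q+1$ points and $v$ lines. Create one \emph{provider} for each line and $v$ \emph{clients} for each point. Link each client to the $q+1$ providers whose lines contain its point. Thus $n=v^2+v$. Set $w_i=1$ and $c_i=c=qv+2$. The network is bipartite and has diameter $3$, and two players of the same kind are at distance $2$.

Remove a link between a client and a provider. Their distance grows by at least $2$. So does the distance from the client to each of the $qv$ clients at the other points of that line. The loss is at least $2qv+4=2c$, so no link is redundant.

Consider a campaign in which $r$ of the partners are clients. When a link $uz$ is added, player $u$ saves at most two hops to $z$. Otherwise it saves only one hop, to each current neighbor of $z$ at distance $3$ from $u$. Such a neighbor is of the kind opposite to $u$. Hence a client gains at most $2+v$. A provider gains at most $2+qv+r$, since $z$ has at most $qv$ original client neighbors that are not adjacent to $u$, and at most $r$ new ones.

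A client partner has no client neighbors before its link is added, so the active player gains at most $2+v$ from that link, whatever its kind. Thus each of the $r$ moves with a client partner has surplus at most $2(2+v)-2c=2v(1-q)$. Each of the at most $v$ moves with a provider partner has surplus at most $2r$. The total surplus is at most $2rv(2-q)\le0$, so the network is stable.

As $q\to\infty$, we have $c/W\to0$. The links cost $2cv^2(q+1)\ge2v^3(v-1)=(2-o(1))n^2$. The distances between clients cost $(2-o(1))n^2$. A star costs $(2+o(1))n^2$, so the ratio is at least $2-o(1)$.
\end{IEEEproof}

The factor $\gamma$ in part a) cannot be dropped. Take unit weights, one player with link cost $n^2$, and unit link costs for the rest. The star centered at the expensive player is stable, and it costs $\Omega(n)=\Omega(\gamma)$ times the optimum.

Both features of a campaign are needed: the active player must be able to collect money, and it must be able to plan several links. This follows from the construction of \cite{Alimi}.

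\begin{prop}\label{prop:zero}
If $\theta=0$, or if only one-link campaigns are allowed, then the price of anarchy is unbounded. This holds even for identical players and arbitrarily small $c/W$.
\end{prop}

\begin{IEEEproof}
We use \cite[Theorem 1.1]{Alimi}. Let $k\ge2$, let $q\ge2^{15}k^5$ be a prime power, and set $b=(q+1)^k$ and $P=b^{2k-1}$. That theorem provides a strategy profile of the game of \cite{Fabrikant}, with $n\ge q^{2k^2}$ players, that is a Nash equilibrium for every $\alpha\in[8P/b,\,5P/6]$. At each of these prices, its social cost is at least $k(1-3/b)$ times the optimum.

Take its graph, and set $w_i=1$ and $c_i=c=8P/b$. Both $c$ and $2c$ lie in the above interval. The equilibrium condition at $\alpha=2c$ shows that no link is redundant. The condition at $\alpha=c$ shows that no player gains more than $mc$ from $m$ new links. Hence no campaign is profitable when $\theta=0$, and no single link has a positive surplus.

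Our social cost is that of \cite{Fabrikant} at $\alpha=2c$, so the ratio is at least $k(1-3/b)$. Finally, $c/W\le8(q+1)^{2k^2-2k}/q^{2k^2}$, which tends to $0$ as $q\to\infty$.
\end{IEEEproof}

\subsection{The effect of survivability}\label{sub:reliable}

We now add the reliability requirements of \cite{MMO}. Fix $\delta\in(0,1]$ and a nonempty set $Z$ of \emph{protected} players. For $x\in Z$ and $i\ne x$, let
\[
\ell_G(i,x)=\min_{P,P'}\frac{|P|+\delta|P'|}{1+\delta},
\]
where $P$ and $P'$ range over link-disjoint paths from $i$ to $x$. In all other cases let $\ell_G(i,x)=d_G(i,x)$. The symmetric requirements of \cite{MMO} correspond to $Z=V$. The asymmetric ones correspond to protecting only the major players.

The \emph{reliable game} has $D_i=\sum_xw_x\ell_G(i,x)$, and all other definitions are unchanged. We consider networks of finite social cost, namely those with no bridge. Set $\beta=\delta/(1+\delta)$. Each of the two paths has a coefficient of at least $\beta$, and the coefficients sum to $1$. We write $P[a,b]$ for the segment of a path $P$ between $a$ and $b$, and $T[a,b]$ for the path between them in a tree $T$.

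A shortcut can always be spliced into one of the two paths, so it keeps a share $\beta$ of its value.

\begin{lem}\label{lem:splice}
For every missing link $uv$ and every $x$,
\[
\ell_G(u,x)-\ell_{G+uv}(u,x)\ge\beta\bigl(d_G(u,x)-d_{G+uv}(u,x)\bigr).
\]
\end{lem}

\begin{IEEEproof}
We may assume that $x\in Z$ and that $d_{G+uv}(u,x)=1+d(v,x)<d(u,x)$. Take an optimal pair of paths from $u$ to $x$. Follow a shortest path $Q$ from $v$ to $x$ until it first meets this pair, say at a node $y$ of the path $P$. Replace $P[u,y]$ by the link $uv$ followed by $Q[v,y]$. The result is link-disjoint from the other path. It is shorter than $P$ by
\[
|P[u,y]|-1-d(v,y)\ge d(u,x)-d(y,x)-1-d(v,y)=d(u,x)-1-d(v,x).
\]
Since the coefficient of $P$ is at least $\beta$, the claim follows.
\end{IEEEproof}

This yields a core, but short distances do not by themselves imply comparably short backup paths. We shall show that a player with long backup paths would buy a link to a suitable center.

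\begin{thm}\label{thm:reliable}
For $\theta>0$ and arbitrary weights, every stable network of the reliable game has social cost
\[
O\!\left(\frac{nW}{\delta}+\frac{nc}{\theta\delta^2}\right).
\]
Hence $PoA=O(\gamma/(\theta\delta^2))$, even relative to the optimum without reliability requirements.
\end{thm}

\begin{IEEEproof}
\emph{Step 1: a shallow tree.} By Lemma \ref{lem:splice}, applied to each move, every gain in a campaign is at least $\beta$ times the corresponding gain in the basic model. By (\ref{eq:content}), the gains of the basic model satisfy (\ref{eq:weak}) with $\beta\theta$ in place of $\theta$. Theorem \ref{thm:core} therefore gives a spanning tree $T$ in which every path has length at most
\[
K=32+\frac{160c}{\beta\theta W}.
\]
Let $W_Z$ be the weight of $Z$. Let $o$ be a weighted centroid of $T$, so that every component of $T-o$ contains protected weight at most $W_Z/2$.

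\emph{Step 2: short pairs of paths to $o$.} For $j\ne o$, let $\lambda(j)$ be the least total length of two link-disjoint paths from $j$ to $o$. We claim that
\begin{equation}\label{eq:Lambda}
\lambda(j)\le\Lambda\triangleq\frac{3K+4c/W_Z}{\beta}.
\end{equation}
As there are no bridges, every link lies on a cycle formed by a path of $T$ and one further link. Hence $\lambda(j)\le K+1$ if $j$ is adjacent to $o$.

Assume that it is not, and let $Y$ be the component of $T-o$ that contains $j$. We show that, for every $x\in Z\setminus Y$,
\begin{equation}\label{eq:relgain}
\ell_G(j,x)-\ell_{G+jo}(j,x)\ge\beta\lambda(j)-3K.
\end{equation}
If $x=o$, this follows from $\ell_G(j,o)\ge\beta\lambda(j)$ and $\ell_{G+jo}(j,o)\le K$. Otherwise $x$ lies in another component $Y'$ of $T-o$. Let $P_1,P_2$ be an optimal pair from $j$ to $x$. Let $y_s$ be the first node of $P_s$ outside $Y$, and set $a_s=|P_s[j,y_s]|$.

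Consider three walks from $j$ to $o$: the path $T[j,o]$, and $P_s[j,y_s]$ followed by $T[y_s,o]$, for $s=1,2$. Every link of $T[j,o]$ has an end in $Y$, whereas no link of $T[y_s,o]$ does. A link common to all three walks would thus lie on both $P_1$ and $P_2$, which is impossible. By Menger's theorem, the union of the walks contains two link-disjoint paths from $j$ to $o$. Hence
\begin{equation}\label{eq:prefix}
\lambda(j)\le a_1+a_2+3K.
\end{equation}

Next, let $z_s$ be the last node of $P_s$ outside $Y'$, and let $Q_s=P_s[z_s,x]$. Then $|Q_s|\le|P_s|-a_s+1$, and every link of $Q_s$ has an end in $Y'$. Follow $T[o,x]$ from $o$ until it first meets $Q_1\cup Q_2$, at a node $y$. Choose the indices so that $y$ lies on $Q_1$. In $G+jo$, replace $P_1$ and $P_2$ by the walks
\[
jo,\ T[o,y],\ Q_1[y,x]\qquad\text{and}\qquad T[j,z_2],\ Q_2.
\]
These are link-disjoint. Indeed, $jo$ is new. The path $T[j,z_2]$ has no node in $Y'$, whereas every link of $T[o,y]$ and of $Q_1$ has an end there. Finally, $Q_2$ shares no link with $Q_1$, or with $T[o,y]$ by the choice of $y$.

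The walk that replaces $P_s$ has length at most $|P_s|-a_s+K+2$. The left side of (\ref{eq:relgain}) is therefore at least $\beta(a_1+a_2)-K-2$. Together with (\ref{eq:prefix}), $\beta\le1/2$ and $K\ge4$, this proves (\ref{eq:relgain}).

The set $Z\setminus Y$ has weight at least $W_Z/2$. Since $j$ is content, (\ref{eq:content}) shows that it gains at most $2c$ from the link $jo$. This proves (\ref{eq:Lambda}).

\emph{Step 3: the social cost.} We use a theorem of Suurballe and Tarjan \cite{ST}; see also \cite[Theorem 1]{Preserver}. If a directed graph with nonnegative lengths has two arc-disjoint paths from a source to every other node, then some subgraph with $2(n-1)$ arcs contains such a pair of least total length for every destination. Apply it with source $o$, replacing each link by two opposite arcs of unit length. A least pair never uses two opposite arcs, since they could be canceled, so it is link-disjoint.

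Adding $T$, we obtain a subgraph $H$ of $G$ with at most $3n$ links. It joins each player $j\neq o$ to $o$ by two link-disjoint paths of total length at most $\Lambda$. For $i\ne x$, the union of their pairs has at most $2\Lambda$ links, and no single link separates $i$ from $x$ in it. By Menger's theorem, $\ell_H(i,x)\le\Lambda$ for $x\in Z$. For $x\notin Z$ we have $\ell_H(i,x)\le K$. Hence
\[
D_i(G)\le D_i(H)\le M\triangleq W_Z\Lambda+WK\le\frac{4(KW+c)}{\beta}.
\]

Fix optimal routes in $G$ for each ordered pair $(i,x)$. At most two links at $i$ lie on them, and only the removal of one of these links at $i$ can increase $\ell(i,x)$. If that link is not in $H$, the increase is at most $\ell_H(i,x)$. As no link is redundant, the links outside $H$ cost at most $2nM$. Thus $\SC(G)\le6nc+3nM$. Substituting $K$ and $\beta\ge\delta/2$ gives the stated bound, and (\ref{eq:opt}) gives the ratio.
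\end{IEEEproof}

Stable networks exist under a mild condition, which holds in the regime of \cite{MMO} (at least two major players, and $c_A<A/2$). Set $a_i=(1-\beta)w_i-c_i$ for $i\in Z$, and $a_i=w_i-c_i$ otherwise. The condition is that the two largest values have a nonnegative sum.

To see this, let the two corresponding players be hubs, linked to everyone, and also link all pairs with $a_i+a_j\ge0$. Linked pairs then have disjoint paths of lengths $1$ and $2$, and other pairs have two disjoint paths of length $2$. Hence any further link $ij$ has surplus $a_i+a_j<0$, at any stage of a campaign. A link with $a_i+a_j\ge0$ is not redundant. Any other link has an end of degree $2$, so its loss is infinite.

\subsection{General traffic}\label{sub:traffic}

So far, all players have agreed on the importance of each destination. We now return to single paths and let $D_i=\sum_xt_{ix}d(i,x)$, for an arbitrary symmetric matrix $t_{ix}=t_{xi}\ge0$. Let $\Phi=\sum_i\sum_{x\ne i}t_{ix}$, so that $\Sopt\ge nc/\gamma+\Phi$.

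Different players may now care about different distance scales. The seller therefore needs a separate radius for each potential partner, and there are logarithmically many scales to choose from.

\begin{lem}\label{lem:traffic}
Consider any network with symmetric traffic, and let $\theta>0$.

a) If some player is content, then $\sum_iD_i\le3\Phi+64(c/\theta)\,n\log n$.

b) The links that are not redundant cost at most $4nc+2\Phi\log n$.
\end{lem}

\begin{IEEEproof}
a) Give each player a radius $\rho_i$, initially $1$. Call a pair $\{i,x\}$ \emph{live} if $d(i,x)\ge4\max\{\rho_i,\rho_x\}$. Let $\sigma_i$ be the sum of $t_{ix}$ over the live pairs that contain $i$. As long as some player satisfies $0<\rho_i\sigma_i\le4c/\theta$, double its radius.

The pairs that are not live initially contribute at most $3\Phi$ to $\sum_iD_i$. The pairs that cease to be live when a radius $\rho_i$ is doubled are at distance less than $8\rho_i$. Counting both directions, they contribute at most $16\rho_i\sigma_i\le64c/\theta$. A radius is doubled only if $4\rho_i<n$, hence at most $\log n$ times. It therefore suffices to show that, in the end, $X=\{i:\sigma_i>0\}$ is empty.

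Assume otherwise. Every $i\in X$ has $\rho_i\sigma_i>4c/\theta$. Let $h$ be content, and start with $U=\{h\}$. Scan $X$ in non-decreasing order of radii, adding $i$ to $U$ if $d(i,U)>\rho_i$. Every $x\in X$ is then within distance $\rho_x$ of some $\pi(x)\in U$. By the order of the scan, every $j\in U\setminus\{h\}$ is at distance greater than $\rho_j$ from all the other members of $U$. Also $U\ne\{h\}$, since the two members of a live pair cannot both be within their radii of $h$.

Let $h$ approach $U\setminus\{h\}$ in a uniformly random order. Take a partner $j$ and a live pair $\{j,x\}$ with $t_{jx}>0$. By symmetry $x\in X$, and $\pi(x)\ne j$ because $d(j,x)>\rho_x$. With probability at least $1/2$, player $\pi(x)$ equals $h$ or precedes $j$. In that case Lemma \ref{lem:gain} shows that the link $hj$ brings $j$ closer to $x$ by at least
\[
\min\{\rho_j,\ 4\max\{\rho_j,\rho_x\}-\rho_x-2\}=\rho_j.
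\]
The expected gain of each partner $j$ is thus at least $\rho_j\sigma_j/2>2c/\theta$. This contradicts (\ref{eq:content}).

b) As in the greedy spanner construction \cite{Althofer}, let $B$ be a maximal set of links containing no cycle shorter than $2\log n$. A graph of minimum degree at least $3$ on at most $n$ nodes contains such a cycle \cite[Chapter 1]{Diestel}. Hence every subgraph of $B$ has a node of degree at most $2$, and $|B|\le2n$. These links cost at most $4nc$.

Every other link $e$ lies on a cycle shorter than $2\log n$, so $\Delta_x(e)\le2\log n$ for all $x$. Each player is the tail of at most one link with respect to each destination. The losses of the links outside $B$ therefore sum to at most $2\Phi\log n$.
\end{IEEEproof}

\begin{thm}\label{thm:traffic}
For $\theta>0$ and symmetric traffic, every stable network costs $O((\gamma/\theta)\log n)$ times the optimum. For every $n$ there is a game with symmetric traffic and equal link costs in which $PoA=\Omega(\log n)$, for every $\theta\in[0,1]$.
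\end{thm}

\begin{IEEEproof}
The upper bound follows from Lemma \ref{lem:traffic}. For the lower bound, take the path $1,2,\dots,n$, with $t_{ix}=1/(i-x)^2$ and $c_i=8$. All its links are bridges.

Consider any network that contains this path, and add a link $uz$ between players at distance $r\ge2$. The distance from $u$ to a player $x$ drops by less than $r$. It drops only if $d(z,x)<d(u,x)$, which implies $r<2d(u,x)\le2|u-x|$. Using $\sum_{k\ge k_0}k^{-2}\le2/k_0$, the gain of $u$ is at most
\[
2r\sum_{k>r/2}\frac1{k^2}\le8.
\]
The same holds for $z$. No move of any campaign has a positive surplus, so the path is stable. Its social cost is at least $\sum_i\sum_{x\ne i}1/|i-x|=\Omega(n\log n)$, whereas a star costs at most $16n+2\Phi=O(n)$.
\end{IEEEproof}

\section{Dynamic Analysis}\label{sec:dynamic}

A network whose members keep changing may never settle, as \cite{MMO} points out. A useful guarantee should therefore hold away from equilibrium. Our distance bounds require just one content player, and our link bounds do not depend on the diameter. Together they give such a guarantee.

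\subsection{Setup \& Definitions}

We consider the basic model and the model with symmetric traffic. The game starts from an arbitrary connected network. Between turns, players may join or leave, weights, traffic and costs may change, and links may appear or fail. We only require that the network is connected, with at least three players, when the next turn begins.

\begin{defn}
A \emph{turn} has two phases. In the \emph{clean-up}, redundant links anywhere in the network are removed by their ends, one at a time and in any order, until none remains. Then an arbitrary \emph{active} player carries out profitable campaigns until it is content.
\end{defn}

Both phases terminate, and the second adds fewer than $n$ links. A bridge is never redundant, so the network stays connected. Unlike in \cite{MMO}, removals are not restricted to the active player.

\subsection{Results}

\begin{thm}\label{thm:dynamic}
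Let $\theta>0$. For any connected initial network and any playing order, the following hold at the end of every turn, including the first, with respect to the current players and parameters.

a) In the basic model, $\SC\le(184\gamma/\theta)\,\Sopt$, and the diameter is at most $32+160c/(\theta W)$.

b) With symmetric traffic, $\SC=O((\gamma/\theta)\log n)\,\Sopt$.

c) If the clean-up is partial or omitted, the diameter bound in a) still holds. Both cost bounds hold for the social cost minus the cost of the currently redundant links.
\end{thm}

\begin{IEEEproof}
a) After the clean-up, the links cost at most $70nW+22nc$, by Theorem \ref{thm:links}. The active player adds links of total cost at most $2nc$. At the end it is content, so Theorem \ref{thm:core} bounds the diameter and the distance cost. Hence $\SC\le102nW+184nc/\theta$, and (\ref{eq:opt}) gives the result.

b) Use the same argument with the two parts of Lemma \ref{lem:traffic}.

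c) The active player is content at the end of its turn. Apply Theorems \ref{thm:core} and \ref{thm:links}, or Lemma \ref{lem:traffic}, to the final network.
\end{IEEEproof}

Thus, after a clean-up, fewer than $n$ new contracts restore a near-optimal network. Part a) does not require the active player to solve a hard optimization problem. The proof of Theorem \ref{thm:core} uses only one-link campaigns and a single campaign to a greedily chosen separated set. The bounds therefore hold for a player that stops as soon as none of these is profitable, which it can check in polynomial time.

The theorem concerns the ends of turns. It does not assert convergence to a fixed network, and it does not bound the distances during a clean-up.

\section{Conclusions}\label{sec:conclusions}

Can contracts between pairs of players produce an efficient network? If they are negotiated one link at a time, the inefficiency is unbounded, even with monetary transfers. If a player may plan several links and collect a fixed positive share of its partners' gains, the absence of a core becomes a profit opportunity for every player. For link costs of bounded disparity, the price of anarchy is then constant for arbitrary importance weights, also with backup paths of fixed relative weight. In the basic model its worst case tends to $2$ as $c/W\to0$, and a constant factor is reached in a single turn. No clique of major players has to be assumed.

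Some questions remain. We do not know whether the dependence on $\delta$ in Theorem \ref{thm:reliable} is necessary. We have not shown that stable networks exist for all parameters of the reliable game, or for all symmetric traffic matrices. Finally, it would be interesting to bound the cost of the redundant links when only the active player may remove links.

\section{Appendix: Preliminaries}

The following lemma measures the value of a link to a partner in the middle of a campaign. The partner has two alternatives: to reach the active player through earlier links, or to keep its old route. The two terms of the bound correspond to these alternatives.

\begin{lem}\label{lem:gain}
Let $j_1,\dots,j_m$ be a campaign of $h$ in $G$, and let $U_k=\{h,j_1,\dots,j_{k-1}\}$. For every player $x$, the $k$th link reduces the distance from $j_k$ to $x$ by at least
\[
\min\bigl\{d_G(j_k,U_k)-1,\ \ d_G(j_k,x)-d_G(x,U_k)-2\bigr\}.
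\]
\end{lem}

\begin{IEEEproof}
Let $d'$ denote distances in $G_{k-1}$. After the move, the distance from $j_k$ to $x$ is at most $1+d'(h,x)$. Consider a shortest path from $j_k$ to $x$ in $G_{k-1}$.

If it visits $h$, its length is $d'(j_k,h)+d'(h,x)$. A path from $j_k$ must reach $U_k$ before it can use a new link, so $d'(j_k,h)\ge d_G(j_k,U_k)$. The reduction is then at least the first term.

Otherwise the path uses no new link, and its length is at least $d_G(j_k,x)$. Since $d'(h,x)\le1+d_G(x,U_k)$, the reduction is at least the second term.
\end{IEEEproof}

\end{document}
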